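# Minimax Estimators of a Normal Variance after Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper starts from Maruyama (2026), who gave a closed-form minimaxity condition for simple Bayes estimators of a normal variance under entropy loss. Like Stein's (1964) estimator, these improve on the unbiased estimator by using the residual from one submodel, fixed in advance. We show that exact minimaxity can be retained when the submodel is chosen from the data. The main result is a finite-sample criterion that applies to arbitrary non-nested, nonlinear and penalized fits. With it we prove that a minimax estimator can improve uniformly on a set of means if and only if the set is porous. We also construct a minimax estimator that asymptotically attains Stein's full risk reduction, up to 50%, simultaneously on a list of submodels whose logarithmic size is of optimal order. Finally, we find the sharp range in which model averaging of the simple Bayes priors is minimax, given at least six residual degrees of freedom.

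*MSC:* Primary 62C20.
*Keywords:* Minimaxity, Bayes, estimation of a variance, model selection, Gaussian Faber–Krahn inequality.

## 1. Introduction

Suppose that we observe $X\sim\mathcal N_p(\theta,\sigma^2I_p)$ and, independently, $S\sim\sigma^2\chi^2_n$, where $n,p\ge1$ and neither $\theta$ nor $\sigma^2$ is known. This is the canonical form of the normal linear model. An estimator $\delta$ of $\sigma^2$ incurs the entropy loss
$$
L(\delta/\sigma^2),\qquad L(t)=t-\log t-1 .
$$
The unbiased estimator $S/n$ is minimax, with constant risk $R_0$. We write $\Delta=R_0-R(\theta,\sigma^2,\delta)$ for the improvement made by $\delta$. By the argument of Stein (1964), $S/n$ is dominated by
$$
\delta_\mu=\min\left\{\frac Sn,\ \frac{S+\|X-\mu\|^2}{n+p}\right\} \tag{1.1}
$$
for any fixed target $\mu$. Further improvements are due to Brown (1968), Brewster and Zidek (1974), Strawderman (1974) and Kubokawa (1994). Maruyama and Strawderman (2006) found the generalized Bayes estimator
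$$
\left(1-\frac{\alpha}{\alpha+1+\|X\|^2/S}\right)\frac Sn, \tag{1.2}
$$
and Maruyama (2026) proved it minimax for $0<\alpha\le\{\sqrt{(n+2)^2+16p}-(n+2)\}/(2n)$.

These estimators gain appreciably only when $\theta$ is near a point or subspace specified beforehand. Gelfand and Dey (1988) allowed a nested sequence of subspaces. For estimation of the mean, the restriction to one target was removed by the multiple shrinkage estimators of George (1986); see Bhagwat, Strawderman and George (2026) for proper Bayes versions.

For the variance, searching over targets fits noise and biases the estimator downward. For example, minimize Stein's estimator over all coordinate subspaces, fix $n$ and $\theta=0$, and let $p\to\infty$. The result tends to zero in probability, as one sees by pooling the $\lfloor\sqrt p\rfloor$ smallest $X_i^2$. Work on high-dimensional regression addresses this bias through rates of convergence and asymptotic efficiency (Fan, Guo and Hao, 2012; Sun and Zhang, 2012; Yu and Bien, 2019; Wakayama, 2026). Those results do not give dominance over $S/n$ at every $\theta$, and we know of no earlier general dominance theorem for selection among non-nested or nonlinear models.

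Here we consider
$$
\hat\sigma^2=\min\left\{\frac Sn,\ \inf_{\mu\in A}\frac{S+\|X-\mu\|^2+J(\mu)}{n+d(\mu)}\right\}, \tag{1.3}
$$
where $A\subset\mathbb R^p$ is any nonempty set, $J\ge0$ is any penalty, and $d\ge0$ is any bounded assignment of degrees of freedom. Let $P^+$ and $E^+$ denote probability and expectation when $S\sim\sigma^2\chi^2_{n+2}$, with the law of $X$ and the formula for the estimator unchanged. Our main theorem states that (1.3) is minimax whenever
$$
P^+_{\theta,\sigma^2}(\hat\sigma^2<S/n)\le\frac12\qquad\text{for all }(\theta,\sigma^2).
$$
Thus any search is allowed, provided that under $P^+$ it leads to pooling at most half of the time.

Section 2 proves this theorem and gives explicit choices of $d$. Section 3 determines where improvement is possible and how large a list of submodels can be searched without first-order cost. Section 4 returns to (1.2) and treats Bayesian model averaging.

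## 2. Minimaxity

Write an estimator as $\delta=e^{-u(X,S)}S/n$. We call it a *pooling estimator* if $u$ is nonnegative and locally Lipschitz on $\mathbb R^p\times(0,\infty)$, and
$$
\|\nabla_xu\|^2\le4u_s(1-su_s)\quad\text{almost everywhere},\qquad u_s=\partial u/\partial s. \tag{2.1}
$$

**Lemma 2.1.** *Every estimator of the form (1.3) is a pooling estimator.*

*Proof.* Put $s=y^2$ and $v(x,y)=u(x,y^2)-\log y$. Then
$$
\|\nabla v\|^2=\|\nabla_xu\|^2+4su_s^2-4u_s+y^{-2}.
$$
Hence a locally Lipschitz $u$ satisfies (2.1) if and only if $\|\nabla v\|\le1/y$ almost everywhere. Equivalently, $v$ is 1-Lipschitz for the hyperbolic metric $(\|dx\|^2+dy^2)/y^2$. This property is preserved by any supremum that is finite.

For (1.3) we have $u=\max(0,\sup_{\mu\in A}u_\mu)$, where
$$
u_\mu=\log\frac{\{n+d(\mu)\}s}{nQ},\qquad Q=s+\|x-\mu\|^2+J(\mu).
$$
The supremum is finite because $d$ is bounded. The zero function satisfies (2.1), and so does each $u_\mu$, since
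$$
\|\nabla_xu_\mu\|^2=\frac{4\|x-\mu\|^2}{Q^2}\le\frac{4(Q-s)}{Q^2}=4\,\partial_su_\mu\,(1-s\,\partial_su_\mu). \qquad\square
$$

The next lemma is the Gaussian Faber–Krahn inequality for sets of measure at most $1/2$; see Ehrhard (1984) and Betta, Chiacchio and Ferone (2007).

**Lemma 2.2.** *Let $Z$ be a normal vector with identity covariance. Suppose that $h\ge0$ and its weak gradient are square integrable under the law of $Z$. If $P(h(Z)>0)\le1/2$, then $E[h(Z)^2]\le E\|\nabla h(Z)\|^2$.*

*Proof.* Let $Z_1\sim\mathcal N(0,1)$, and let $h^*$ be the nondecreasing function for which $h^*(Z_1)$ has the law of $h(Z)$. Ehrhard's rearrangement inequality (Ehrhard, 1984; Carlen and Kerce, 2001) states that $h^*$ is locally absolutely continuous and
$$
E[(h^*)'(Z_1)^2]\le E\|\nabla h(Z)\|^2.
$$
By assumption $h^*$ vanishes on $(-\infty,0]$. Apply the Gaussian Poincaré inequality $\operatorname{Var}g(Z_1)\le E[g'(Z_1)^2]$ to the odd function $g(t)=h^*(t)-h^*(-t)$. $\square$

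Let $\psi(u)=u^2/2-u+1-e^{-u}$. Then $\psi(0)=0$, and $\psi$ is strictly increasing on $[0,\infty)$.

**Theorem 2.1.** *Let $\delta$ be a pooling estimator. At every $(\theta,\sigma^2)$ for which*
$$
P^+(\delta<S/n)\le1/2, \tag{2.2}
$$
*we have*
$$
\Delta\ge E^+[\psi(u)]\ge0. \tag{2.3}
$$
*In particular, if (2.2) holds for all $(\theta,\sigma^2)$ and $\delta\not\equiv S/n$, then $\delta$ is minimax and has strictly smaller risk than $S/n$ everywhere.*

*Proof.* Condition (2.1) is preserved when $u(x,s)$ is replaced by $u(\sigma x,\sigma^2s)$, so we may take $\sigma=1$. It implies $0\le su_s\le1$ and $\|\nabla_xu\|^2\le1/s$. Therefore
$$
0\le u(x,s)\le u(0,1)+\|x\|+\max(0,\log s).
$$
Since also $E^+[1/S]=1/n$, all expectations below are finite and the boundary terms in the integration by parts vanish.

The $\chi^2_k$ densities $g_k$ satisfy $g_{n+2}=sg_n/n$ and $2g_{n+2}'=g_n-g_{n+2}$. The second relation gives the usual chi-square identity $E[u]=E^+[u-2u_s]$. Using both,
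$$
\begin{aligned}
\Delta&=E\left[\frac Sn(1-e^{-u})-u\right]
=E^+[1-e^{-u}-u+2u_s]\\
&=\frac12E^+[4u_s-u^2]+E^+[\psi(u)].
\end{aligned} \tag{2.4}
$$

Under $P^+$, represent $S$ as $\|Z\|^2$ with $Z\sim\mathcal N_{n+2}(0,I)$, and put $h(x,z)=u(x,\|z\|^2)$. By (2.1),
$$
\|\nabla h\|^2=\|\nabla_xu\|^2+4su_s^2\le4u_s\le 4/s .
$$
The function $h$ is locally Lipschitz off the subspace $\{z=0\}$, which has codimension at least three. It is therefore absolutely continuous on almost every coordinate line, and $\nabla h$ is its weak gradient. Condition (2.2) says that $P^+(h>0)\le1/2$. Lemma 2.2, applied to $(X,Z)$, now yields
$$
E^+[u^2]\le E^+\|\nabla h\|^2\le E^+[4u_s].
$$
Together with (2.4), this proves (2.3). If $u\not\equiv0$, continuity gives $E^+[\psi(u)]>0$. $\square$

We now verify (2.2) for an arbitrary finite or countable list of affine subspaces $V_j$ with $k_j=\dim V_j+1\le p/4$. Choose weights $\pi_j>0$ with $\sum_j\pi_j\le1$, and put
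$$
T_j=S+\operatorname{dist}(X,V_j)^2,\qquad C_j=2k_j+\log(1/\pi_j),\qquad\beta_j=e^{-4C_j/p}.
$$
Thus $T_j$ is the residual sum of squares of submodel $j$. The quantity $C_j$ is a complexity of the kind used in model selection (Birgé and Massart, 2001). Let $\bar d$ be the median of $nU^{4/p}\chi^2_p/\chi^2_{n+2}$, where $U$ is uniform on $(0,1)$ and the three variables are independent.

**Corollary 2.1.** *For every such list, the estimator*
$$
\hat\sigma^2_{\rm sel}=\min\left\{\frac Sn,\ \inf_j\frac{T_j}{n+\bar d\beta_j}\right\} \tag{2.5}
$$
*has strictly smaller risk than $S/n$ at every $(\theta,\sigma^2)$.*

*Proof.* The estimator has the form (1.3), with $A=\bigcup_jV_j$, $J=0$ and $d(\mu)=\sup\{\bar d\beta_j:\mu\in V_j\}$. Fix any $\theta$ and put $\xi=X-\theta$. Let $H_j$ be a linear subspace of dimension $k_j$ containing $V_j-\theta$. The variables
$$
B_j=\operatorname{dist}(\xi,H_j)^2/\|\xi\|^2\sim\operatorname{Beta}\bigl((p-k_j)/2,\,k_j/2\bigr)
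$$
depend only on the direction of $\xi$, which is independent of $(\|\xi\|,S)$. The function $\Gamma'/\Gamma$ is increasing, with $\log t-1/t\le\Gamma'(t)/\Gamma(t)\le\log t$. Since $1\le k_j\le p/4$,
$$
\log E[B_j^{-p/4}]=\log\frac{\Gamma(p/2)\,\Gamma(p/4-k_j/2)}{\Gamma(p/2-k_j/2)\,\Gamma(p/4)}\le\frac{k_j}2\left(\log4+\frac8p\right)\le2k_j .
$$
Let $G=\min(1,\inf_jB_j/\beta_j)$. By Markov's inequality,
$$
P(G<t)\le\sum_j(t\beta_j)^{p/4}e^{2k_j}\le t^{p/4},\qquad0<t\le1. \tag{2.6}
$$
So $G$ is stochastically at least $U^{4/p}$. Moreover,
$$
\operatorname{dist}(X,V_j)^2\ge\beta_jG\|\xi\|^2\qquad\text{for all }j. \tag{2.7}
$$
If $\hat\sigma^2_{\rm sel}<S/n$, then $\operatorname{dist}(X,V_j)^2<\bar d\beta_jS/n$ for some $j$, and hence $nG\|\xi\|^2/S<\bar d$. By the definition of $\bar d$, this event has $P^+$-probability at most $1/2$. $\square$

Convex penalties can be calibrated at a single parameter value.

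**Corollary 2.2.** *Let $J$ be the square of a norm, and put $M(x)=\min_\mu\{\|x-\mu\|^2+J(\mu)\}$. Let $d$ be the median of $nM(Z)/\chi^2_{n+2}$, where $Z\sim\mathcal N_p(0,I)$ is independent of the denominator. Then $\min\{S/n,\{S+M(X)\}/(n+d)\}$ has strictly smaller risk than $S/n$ everywhere.*

*Proof.* The function $M$ is convex, even and homogeneous of degree two. By Anderson (1955), the probability that $X$ falls in a symmetric convex set is largest at $\theta=0$. Conditioning on $S$, we see that $P^+(M(X)<dS/n)$ is largest at $\theta=0$, where it equals $1/2$ for every $\sigma$. $\square$

When $J$ is a multiple of the squared $\ell_1$ norm of the regression coefficients, $S+M(X)$ is the optimal value that defines the organic lasso of Yu and Bien (2019), up to normalization.

**Remark 2.1.** The constant $1/2$ in the pointwise statement of Theorem 2.1 cannot be increased. Take $p=1$, $A=\{0\}$, $J=0$, a constant $d$, $\sigma=1$ and $\theta=\sqrt d-y$ with $y>0$. By (2.4), as $n\to\infty$,
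$$
n^2\Delta\to E\bigl[\{2X^2-(d-X^2)^2/2\}\,I(X^2<d)\bigr].
$$
Divide by $2d$ and let $d\to\infty$. The limit is $-y^2\Phi(y)-y\Phi'(y)<0$, where $\Phi$ is the standard normal distribution function. Meanwhile the probability in (2.2) tends to $\Phi(y)$, which can be arbitrarily close to $1/2$.

The condition is nevertheless not necessary for minimaxity. For a single target it allows $d$ up to the median of $n\chi_p^2/\chi^2_{n+2}$, in place of Stein's $d=p$.

**Remark 2.2.** The proof also works for the loss $(\delta/\sigma^2-1)^2$. Let $\delta=(1-\phi)S/(n+2)$, where $\phi=1-e^{-u}$ and $u$ is as in (2.1). The improvement over $S/(n+2)$ is $n/(n+2)$ times the expectation of $4\phi_s-\phi^2$ when $\sigma=1$ and $S\sim\chi^2_{n+4}$. Since $\|\nabla_x\phi\|^2+4s\phi_s^2\le4\phi_s$, the improvement is nonnegative if pooling has probability at most $1/2$ under that law.

## 3. Adaptivity

We first ask which sets of means admit a uniform improvement. A set $A\subset\mathbb R^p$ is *porous* if there is $c>0$ such that every ball, of any radius $r$, contains a ball of radius $cr$ disjoint from $A$. Finite unions of proper subspaces, spheres, and the set of rank-deficient matrices of a given size are porous. The lattice $\mathbb Z^p$ is not.

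**Theorem 3.1.** *For any $n,p\ge1$ and any nonempty $A\subset\mathbb R^p$, the following are equivalent.*

1. *$A$ is porous.*
2. *For some $d>0$, the estimator*
$$
\min\left\{\frac Sn,\ \frac{S+\operatorname{dist}(X,A)^2}{n+d}\right\}
$$
*is minimax on the full parameter space and satisfies $\inf_{\theta\in A,\,\sigma>0}\Delta>0$.*
3. *Some estimator, minimax or not, satisfies $\inf_{\theta\in A,\,\sigma>0}\Delta>0$.*

*Proof.* Assume 1. We use the standard subdivision argument for porous sets. Fix an integer $k\ge2(\sqrt p+1)/c$. When any cube is divided into $k^p$ equal subcubes, one of them lies at distance at least its own side length from $A$. Discard it and repeat in each of the others. After $i$ rounds, we find that the points within distance less than $\sigma k^{-i}$ of $A$ fill at most a fraction $(1-k^{-p})^i$ of any cube of side $\sigma$.

Summing over a grid of such cubes based at $\theta$ gives
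$$
P\bigl(\operatorname{dist}(X,A)<\sigma k^{-i}\bigr)\le c_p(1-k^{-p})^i .
$$
Here $c_p<\infty$ is the sum, over unit lattice cubes, of the supremum of the standard normal density. Consequently, for all $(\theta,\sigma^2)$,
$$
P^+\bigl(\operatorname{dist}(X,A)^2<dS/n\bigr)\le c_p(1-k^{-p})^i+P(\chi^2_{n+2}>nk^{-2i}/d).
$$
Choose $i$ large and then $d$ small, so that this is at most $1/2$. Theorem 2.1 gives minimaxity. For $\theta\in A$ we also have
$$
u\ge\max\left\{0,\ \log\frac{(n+d)S}{n(S+\|X-\theta\|^2)}\right\}.
$$
The right side is positive with positive probability, and its law does not depend on $(\theta,\sigma^2)$. Hence (2.3) gives 2.

Clearly 2 implies 3.

Now suppose that $\delta$ has risk at most $R_0-\epsilon$ on $A\times(0,\infty)$, where $\epsilon>0$, and that $A$ is not porous. For each $k\ge2$ there is a ball of radius $kr_k$ in which every ball of radius $r_k/k$ meets $A$. Choose $\mu_k\in A$ within $r_k/k$ of its center, and put $A_k=(A-\mu_k)/r_k$. Then $0\in A_k$, and $\operatorname{dist}(\theta,A_k)\to0$ for every $\theta\in\mathbb R^p$. Define
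$$
\ell_k(x,s)=\log\{\delta(\mu_k+r_kx,\,r_k^2s)/r_k^2\}.
$$
The estimator $e^{\ell_k}$ has risk at most $R_0-\epsilon$ on $A_k\times(0,\infty)$.

Since $|\ell|\le L(e^\ell)+1$, the sequence $\ell_k$ is bounded in $L^1(P_{0,1})$. By the theorem of Komlós (1967), any such sequence has a subsequence whose Cesàro means converge almost everywhere to a finite limit $\ell$.

Fix any $(\theta,\sigma^2)$ and take $\theta_k\in A_k$ with $\theta_k\to\theta$. The likelihood ratio of $\theta_k$ to $\theta$ tends to one uniformly on $\{\|x\|\le M\}$. Hence
$$
\limsup_kE_{\theta,\sigma^2}\bigl[L(e^{\ell_k}/\sigma^2)\,I(\|X\|\le M)\bigr]\le R_0-\epsilon .
$$
The loss is convex in $\ell$, so Fatou's lemma gives the same bound for $e^\ell$. Letting $M\to\infty$, we obtain an estimator with risk at most $R_0-\epsilon$ everywhere. This contradicts the minimaxity of $S/n$, so 3 implies 1. $\square$

We next measure the size of the improvement. The benchmark is $\delta_\theta$, Stein's estimator (1.1) with its target placed at the true mean.

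**Theorem 3.2.** *Let $n,p\to\infty$ with $p/(n+p)\to\rho\in(0,1]$. The list $(V_j,\pi_j)$ may vary with $n$ and $p$.*

1. *If $C=o(p/\sqrt n)$, then the minimax estimator (2.5) satisfies*
$$
\frac{R(\theta,\sigma^2,\hat\sigma^2_{\rm sel})}{R_0}=\frac{R(\theta,\sigma^2,\delta_\theta)}{R_0}+o(1)\to1-\frac\rho2,
$$
*uniformly over $\theta\in\bigcup_{j:\,C_j\le C}V_j$ and $\sigma>0$. In particular, this holds for any $K$ equally weighted target points with $\log K=o(p/\sqrt n)$.*
2. *If $(\log K)/(p/\sqrt n)\to\infty$, then there are sets $A$ of at most $K$ points such that*
$$
\inf_\delta\ \sup_{\theta\in A,\,\sigma>0}\frac{R(\theta,\sigma^2,\delta)}{R_0}\to1,
$$
*where the infimum is over all estimators.*

*Proof.* For part 1, take $\sigma=1$ by rescaling the list, and keep the notation of Corollary 2.1. Recall that $E[L(\chi^2_k/k)]\sim1/k$, so $nR_0\to1$. By the central limit theorem,
$$
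\sqrt{\frac n2}\left(\frac Sn-1,\ \frac{S+\|\xi\|^2}{n+p}-1\right)\ \xrightarrow{d}\ (Z_1+Z_2,\ Z_2),
$$
where $Z_1\sim\mathcal N(0,\rho)$ and $Z_2\sim\mathcal N(0,1-\rho)$ are independent. The variable $nL(\delta_\theta)$ is bounded by $nL(S/n)+nL((S+\|\xi\|^2)/(n+p))$. Each of these two terms is uniformly integrable, because it is nonnegative, converges in distribution, and has means converging to the mean of its limit. Hence
$$
nR(\theta,1,\delta_\theta)\to E[\{Z_2+\min(Z_1,0)\}^2]=1-\rho/2 .
$$

Let $\tilde\delta=\min\{S/n,(S+\|\xi\|^2)/(n+\bar d)\}$. If $\theta\in V_j$, then $T_j\le S+\|\xi\|^2$, so $\hat\sigma^2_{\rm sel}\le\tilde\delta/\beta_j$. On the other hand, (2.7) gives, for every $i$,
$$
\frac{T_i}{n+\bar d\beta_i}\ge G\,\frac{(1-\beta_i)S+\beta_i(S+\|\xi\|^2)}{(1-\beta_i)n+\beta_i(n+\bar d)}\ge G\tilde\delta .
$$
Thus, when $C_j\le C$, the ratio $\lambda=\hat\sigma^2_{\rm sel}/\delta_\theta$ satisfies
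$$
Ge^{-\gamma}\le\lambda\le e^\gamma,\qquad\gamma=4C/p+|\log(\bar d/p)| .
$$
The variable $\sqrt n\log\{nU^{4/p}\chi_p^2/(p\chi^2_{n+2})\}$ converges in distribution to $\mathcal N(0,2/\rho)$. Its median $\sqrt n\log(\bar d/p)$ therefore tends to zero, and $\gamma=o(n^{-1/2})$. By (2.6), $E[\log^2G]\le32/p^2$. It follows that $E[\log^2\lambda]=o(1/n)$.

Eventually $\lambda\le2$, and then $L(\lambda)\le\log^2\lambda$ and $|\lambda-1|\le2|\log\lambda|$. Also $E[(\delta_\theta-1)^2]\le4/n$. The identity
$$
L(\lambda t)=L(t)+L(\lambda)+(\lambda-1)(t-1)
$$
and the Cauchy–Schwarz inequality show that the two risks differ by $o(1/n)$. All bounds are uniform, which proves part 1.

For part 2, we use random targets to make $X$ uninformative, as in the soft covering argument of Wyner (1975). Fix $\epsilon>0$, and consider estimating $h$ from one $\mathcal N(h,1)$ observation under the loss $\min\{(a-h)^2,M\}$. Choose $M$ and a prior on a finite set $H\subset(0,\infty)$ with Bayes risk greater than $1-\epsilon$. Such a prior is obtained by truncating, discretizing and translating a wide normal prior.

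Put $\tau=\sqrt{2/n}$, $\sigma_h^2=e^{-\tau h}$ and $K'=\lfloor K/|H|\rfloor$. For each $h\in H$, draw a set $A_h$ of $K'$ independent points from $\mathcal N_p(0,(1-\sigma_h^2)I)$. Let $\varphi_y$ be the $\mathcal N_p(y,\sigma_h^2I)$ density, and let $\bar\varphi_h$ be its average over $y\in A_h$. The expectation of $\bar\varphi_h$ is the $\mathcal N_p(0,I)$ density $\varphi$. A Gaussian integration gives
$$
E\int\frac{(\bar\varphi_h-\varphi)^2}{\varphi}\le\frac1{K'}\,E\int\frac{\varphi_y^2}{\varphi}=\frac{\sigma_h^{-2p}}{K'}=\frac{e^{p\tau h}}{K'}\to0 .
$$
We may therefore fix the sets $A_h$ so that $\int|\bar\varphi_h-\varphi|\to0$. Let $A=\bigcup_hA_h$.

Draw $h$ from the prior, draw $\theta$ uniformly from $A_h$, and set $\sigma=\sigma_h$. Given $h$, the law of $(X,-\tau^{-1}\log(S/n))$ is within $o(1)$ in total variation of $\mathcal N_p(0,I)\otimes\mathcal N(h,1)$. For the second coordinate this follows from Stirling's formula and Scheffé's lemma. With $a=-\tau^{-1}\log\delta$, we also have
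$$
\min\{nL(\delta/\sigma_h^2),M\}=\min\{(a-h)^2,M\}+o(1)
$$
uniformly in $a$. Hence the average of $nR(\theta,\sigma^2,\delta)$ is at least $1-\epsilon-o(1)$, uniformly in $\delta$. Letting $\epsilon\to0$ sufficiently slowly proves the lower bound. The estimator $S/n$ gives the matching upper bound. $\square$

**Remark 3.1.** In regression with $p$ covariates, give each submodel with $r$ covariates the weight $2^{-r-1}\binom pr^{-1}$. Then (2.5) dominates $S/n$ for every coefficient vector. It attains the relative risk reduction $\rho/2$ uniformly over vectors with $r$ nonzero entries, provided $(r+1)\log p=o(p/\sqrt n)$. No condition on the signal strengths or on the correlations among the covariates is needed.

## 4. Bayesianity

We now average over submodels, using the priors behind (1.2). Let $V_1,\dots,V_K$ be proper affine subspaces with codimensions $p_j$, and let $T_j=S+\operatorname{dist}(X,V_j)^2$ as before. Fix $\alpha_j>0$, and put
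$$
\kappa_j=n\alpha_j/2,\qquad a_j=\kappa_j-p_j/2-1,\qquad\eta=1/\sigma^2.
$$
Under the $j$th prior, $\theta$ is flat along $V_j$. Its displacement orthogonal to $V_j$ is $\mathcal N_{p_j}(0,(1-\lambda)(\lambda\eta)^{-1}I)$, and $(\lambda,\eta)$ has density proportional to $\lambda^{a_j}(1-\lambda)^{n/2-1}\eta^{a_j}$ on $(0,1)\times(0,\infty)$. The marginal density of $(X,S)$ is then proportional to $s^{-1}T_j^{-\kappa_j}$ (Maruyama and Strawderman, 2006; Maruyama, 2026, Section 2).

A mixture of these priors has marginal density $s^{-1}m$, where $m=\sum_j\pi_jT_j^{-\kappa_j}$ and the $\pi_j>0$ are arbitrary. The generalized Bayes estimator is the reciprocal of $E[\eta\mid x,s]=-2\,\partial_s\log(s^{-n/2}m)$, namely
$$
\hat\sigma^2_{\rm B}=\frac{S}{n(1+q)},\qquad q=\sum_j\frac{\pi_jT_j^{-\kappa_j}}{m}\,\frac{\alpha_jS}{T_j}. \tag{4.1}
$$
For $K=1$ and $V_1=\{0\}$, this is (1.2).

**Theorem 4.1.** *Let $n\ge6$ and $\dim V_j\le3p/7$ for all $j$. If*
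$$
0<\alpha_j\le\frac{2p_j}{n(n+2)}\qquad\text{for all }j, \tag{4.2}
$$
*then (4.1) has strictly smaller risk than $S/n$ everywhere, whatever the number, positions and weights of the submodels.*

*The constant is sharp. For any $n,p\ge1$ and $\alpha>2p/\{n(n+2)\}$, there is a mixture over two points, with $\alpha_1=\alpha_2=\alpha$, for which (4.1) is not minimax.*

*Proof.* The class (4.1) is closed under rescaling, so take $\sigma=1$. Put $b=n/2$, $D=s\,\partial/\partial s$, and
$$
N=-\frac{Dm}{b}=\sum_j\pi_j\alpha_jsT_j^{-\kappa_j-1},\qquad f=\frac1{m+N},\qquad\phi=fN=\frac q{1+q}.
$$
The functions $q$, $\phi$ and $D\phi$ are bounded. We use the chi-square identity $E[S\phi]=E[n\phi+2D\phi]$ and, as in Maruyama and Strawderman (2006), the inequality $\log(1-\phi)>-\phi-\phi^2/\{2(1-\phi)\}$. They give
$$
\Delta=E\left[\frac Sn\phi+\log(1-\phi)\right]>E\left[\frac{D\phi}b-\frac{\phi q}2\right]. \tag{4.3}
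$$

Fix $i$. Choose the origin in $V_i$, and split $x=(x_\parallel,x_\perp)$ into components along and orthogonal to $V_i$. Hold $x_\parallel$ fixed and write $s=\|z\|^2$ with $z\in\mathbb R^{n+4}$. Let $\nabla$ and $\nabla^2$ be the gradient and Laplacian in $(x_\perp,z)$.

Let $P_j$ be the orthogonal projection onto the normal space of $V_j$, and put $\nu=n+\operatorname{tr}(P_iP_j)$. Since $p_i,p_j\ge4p/7$ and $n\ge6$,
$$
\operatorname{tr}(P_iP_j)\ge p_i+p_j-p\ge p_j/4\ge2\kappa_j,
$$
so $\nu-2\kappa_j\ge n$. We have
$$
\nabla^2T_j=2(\nu+4),\qquad\|\nabla T_j\|^2\le4T_j,\qquad\nabla s\cdot\nabla T_j=4s.
$$
Consequently, where $T_j>0$,
$$
\begin{aligned}
\nabla^2T_j^{-\kappa_j}&\le-2\kappa_j(\nu+2-2\kappa_j)T_j^{-\kappa_j-1},\\
\nabla^2(sT_j^{-\kappa_j-1})&\le2(n+4)T_j^{-\kappa_j-1}-2(\kappa_j+1)(\nu+4-2\kappa_j)sT_j^{-\kappa_j-2}.
\end{aligned}
$$
Dropping the last term and using $\alpha_j=2\kappa_j/n$, we obtain
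$$
\nabla^2\bigl(T_j^{-\kappa_j}+\alpha_jsT_j^{-\kappa_j-1}\bigr)\le-2\kappa_j(\nu-2\kappa_j-8/n)T_j^{-\kappa_j-1}\le0 .
$$
Thus $m+N$ is superharmonic, and $\log f$ is subharmonic, wherever all $T_j>0$. The function $f\exp(\theta_\perp\cdot x_\perp)$ is subharmonic there too. It is nonnegative and extends continuously by zero to the remaining points, so it is subharmonic on all of $\mathbb R^{p_i+n+4}$. Its average $F(t)$ over the sphere $T_i=\|x_\perp\|^2+\|z\|^2=t$ is therefore nondecreasing in $t$.

Put $N_i^*=\pi_i\alpha_is^2T_i^{-\kappa_i-2}$ and $e_i=p_i+n-2\kappa_i$. Since $s^2g_n(s)$ is proportional to $g_{n+4}(s)$, polar coordinates show that $E[fN_i^*(T_i-e_i)\mid X_\parallel]$ is a positive multiple of
$$
\int_0^\infty(t-e_i)F(t)\,t^{e_i/2-1}e^{-t/2}\,dt .
$$
This is nonnegative, because $F$ is nondecreasing and the gamma weight has mean $e_i$.

Condition (4.2) is equivalent to $e_i\ge n(\kappa_i+1)$. We also have
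$$
\sum_iN_i^*T_i=sN,\qquad\sum_i(\kappa_i+1)N_i^*=N-DN.
$$
Summing over $i$ gives $E[S\phi]\ge nE[\phi-f\,DN]$, that is,
$$
E[D\phi]\ge-bE[f\,DN]=-bE[D\phi]+bE[\phi\,D\log f]. \tag{4.4}
$$
As a sum of log-convex functions of $s$, $m$ is log-convex. Hence $q/s=-b^{-1}\partial_s\log m$ is nonincreasing in $s$, so $Dq\le q$ and
$$
D\log f=bq-\frac{Dq}{1+q}\ge(b-1)q .
$$
Combining this with (4.3) and (4.4), and using $b\ge3$, we get
$$
\Delta>\left(\frac{b-1}{b+1}-\frac12\right)E[\phi q]\ge0 .
$$

For sharpness, let $\kappa=n\alpha/2>p/(n+2)$. Take targets $0$ and $y$ with weights $\pi_1=\epsilon$ and $\pi_2=\|y\|^{2\kappa}$, and evaluate the risk at $\theta=0$, $\sigma=1$. Put $T=S+\|X\|^2$ and $Y=S/T$. Since $\Delta\le E[(S/n-1)\phi]$, dominated convergence gives
$$
\limsup_{\|y\|\to\infty}\frac{\Delta}{\epsilon\alpha}\le E\left[\frac{(S/n-1)YT^{-\kappa}}{1+\epsilon(1+\alpha Y)T^{-\kappa}}\right].
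$$
Let $\epsilon\downarrow0$, and apply monotone convergence separately on $\{S>n\}$ and $\{S<n\}$. The contribution of $\{S>n\}$ is finite. If $2\kappa\ge p+n$, the limit is $-\infty$. Otherwise, the independence of $T\sim\chi^2_{p+n}$ and $Y\sim\operatorname{Beta}(n/2,p/2)$ shows that the limit is
$$
E[YT^{-\kappa}]\left\{\frac{(p+n-2\kappa)(n+2)}{n(p+n+2)}-1\right\}
=E[YT^{-\kappa}]\,\frac{2\{p-(n+2)\kappa\}}{n(p+n+2)}<0 .
$$
Hence $\Delta<0$ for a sufficiently small $\epsilon$ and then a sufficiently distant $y$. $\square$

**Remark 4.1.** The use of superharmonicity to combine targets comes from Stein (1981) and George (1986), where it makes an unbiased estimate of the risk difference nonnegative. Here it is used instead in $n+4$ additional dimensions, to make a spherical average monotone. Whether (4.2) is also sufficient for $n\le5$ remains open. The finite-sample results of Sections 2 and 3 hold for every $n\ge1$.

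## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

Betta, M. F., Chiacchio, F. and Ferone, A. (2007). Isoperimetric estimates for the first eigenfunction of a class of linear elliptic problems. *Z. Angew. Math. Phys.* **58**, 37–52.

Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

Brewster, J. F. and Zidek, J. V. (1974). Improving on equivariant estimators. *Ann. Statist.* **2**, 21–38.

Brown, L. D. (1968). Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters. *Ann. Math. Statist.* **39**, 29–48.

Carlen, E. A. and Kerce, C. (2001). On the cases of equality in Bobkov's inequality and Gaussian rearrangement. *Calc. Var. Partial Differential Equations* **13**, 1–18.

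Ehrhard, A. (1984). Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Ann. Sci. École Norm. Sup.* **17**, 317–332.

Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. R. Stat. Soc. Ser. B* **74**, 37–65.

Gelfand, A. E. and Dey, D. K. (1988). Improved estimation of the disturbance variance in a linear regression model. *J. Econometrics* **39**, 387–395.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14**, 188–205.

Komlós, J. (1967). A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* **18**, 217–229.

Kubokawa, T. (1994). A unified approach to improving equivariant estimators. *Ann. Statist.* **22**, 290–299.

Maruyama, Y. (2026). Minimax simple Bayes estimators of a normal variance. arXiv:2603.00553.

Maruyama, Y. and Strawderman, W. E. (2006). A new class of minimax generalized Bayes estimators of a normal variance. *J. Statist. Plann. Inference* **136**, 3822–3836.

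Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* **16**, 155–160.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

Strawderman, W. E. (1974). Minimax estimation of powers of the variance of a normal population under squared error loss. *Ann. Statist.* **2**, 190–198.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* **99**, 879–898.

Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21**, 163–179.

Yu, G. and Bien, J. (2019). Estimating the error variance in a high-dimensional linear model. *Biometrika* **106**, 533–546.
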